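# On the Critical Step-Size of Decentralized Gradient Descent with Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized gradient descent minimizes the exponential loss on separable data with any step-size $\eta\le1$. For decentralized gradient descent (DGD) over $N$ agents, the guarantee of Taheri and Thrampoulidis requires $\eta=O(\gamma^2/N)$, where $\gamma$ is the margin. We determine how far this restriction can be relaxed. On the complete graph, for every fixed $\gamma<1/2$, the critical step-size is $N^{-(1-\gamma)/(1+\gamma)}$ up to logarithmic factors. Below it, DGD is a descent method. Above it, there is a planar dataset on which DGD, started from zero, has a training loss that grows like a tower of exponentials. As a result, the best worst-case loss after $T\le N$ iterations is $\tilde\Theta(T^{-2\gamma/(1+\gamma)})$, compared with $O(1/T)$ for centralized training. The critical step-size is $N^{-1+\Theta(\gamma)}$ on lazy expanders, and $\tilde\Theta(1/N)$ on every lazy network once the margin is small enough. On the ring it is $\tilde\Theta(\max\{\gamma^2,1/N\})$. Adding edges to a network can therefore make DGD diverge.

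## 1 INTRODUCTION

### 1.1 Motivation

Consider $N$ agents that train a linear classifier. Agent $\ell$ holds a multiset $\mathcal S_\ell$ of $m$ vectors, each a feature vector multiplied by its label. The local and global exponential losses are
$$\hat F_\ell(w)=\frac1m\sum_{x\in\mathcal S_\ell}e^{-\langle w,x\rangle},\qquad \hat F=\frac1N\sum_{\ell=1}^N\hat F_\ell .$$
Given a mixing matrix $A$, DGD (Nedić and Ozdaglar, 2009) runs
$$w_\ell^{t+1}=\sum_{i}A_{\ell i}w_i^t-\eta\nabla\hat F_\ell(w_\ell^t),\qquad w^0_\ell=0. \tag{1}$$

The exponential loss has unbounded curvature. This is harmless for centralized gradient descent (GD), because the curvature is at most the loss, which starts at 1 and decreases. For data in the unit ball with margin $\gamma$, every $\eta\le1$ gives the rate $O(1/(\eta\gamma^2T))$.

Taheri and Thrampoulidis (2023, Theorem 4) extend this type of guarantee to DGD. The step-size in their Appendix C is $O(\min\{\gamma^2/N,(1-\lambda)^2\})$, where $1-\lambda$ is the spectral gap. It therefore slows training by a factor of at least $N$, even under perfect mixing. A local loss can be $N$ times the global loss at some points, but it is not clear that DGD ever visits such points. All local losses equal 1 at initialization, and the agents might stay close enough to follow GD.

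We show that a polynomial dependence on $N$ is unavoidable on well-connected networks, and that it disappears on the ring.

**Contributions.** We bound from both sides the critical step-size $\eta^\star$, below which DGD converges on every dataset of margin $\gamma$.

| Network | Margin | Critical step-size |
|---|---|---|
| Complete graph, uniform weights | fixed $\gamma<1/2$ | $\tilde\Theta\big(N^{-\frac{1-\gamma}{1+\gamma}}\big)$ |
| Lazy expander | fixed small $\gamma$ | $N^{-1+\Theta(\gamma)}$ |
| Any lazy network | $\gamma\lesssim\sqrt{1-\lambda}/\log N$ | $\tilde\Theta(1/N)$ |
| Lazy ring | any $\gamma\le1/2$ | $\tilde\Theta(\max\{\gamma^2,1/N\})$ |

Section 2.1 proves the first row and derives the optimal worst-case rate at every horizon. Section 2.2 proves the other rows through a divergence criterion based on random-walk return probabilities. Every example uses the exact exponential loss and the zero initialization.

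### 1.2 Further related works

**Step-sizes in decentralized learning.** For convex local losses with $L$-Lipschitz gradients, Yuan et al. (2016) view DGD as GD on a penalized objective and obtain the condition $\eta\le(1+\lambda_{\min}(A))/L$. Hong et al. (2020) show that decentralized methods can diverge on non-convex problems when the global gradient is Lipschitz but the local gradients are not. Recent work on generalized smoothness uses clipping or normalization (Jiang et al., 2025; Luo et al., 2025; Bo and Wang, 2026). To our knowledge, Taheri and Thrampoulidis (2023) give the best previous guarantee for (1) with the exponential loss, and no dependence on $N$ was known to be necessary.

**GD on separable data.** Soudry et al. (2018) and Ji and Telgarsky (2018) analyze small step-sizes. Wu et al. (2023) show that centralized GD with the exponential loss diverges on the two points $(\gamma,\pm1)$ when $\eta\ge4$ and the initialization is suitably far from zero. The last stage of our examples uses their overshooting mechanism. The new task is to show that DGD reaches this stage from zero with a step-size that vanishes as $N$ grows.

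**Techniques.** We use a contraction argument of Le Bars et al. (2024) for lazy mixing matrices. Our ring bound adapts localized energy estimates from parabolic equations (see Gallay and Slijepčević, 2001). The delayed loss of stability discussed in Remark 2 is familiar from slowly varying maps (Baesens, 1991).

**Notation.** We write $\bar w^t=\frac1N\sum_\ell w^t_\ell$ and $J=\frac1N\mathbf 1\mathbf 1^\top$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix. Positive constants $c,C$ may change between occurrences. The notation $\tilde\Theta$ hides logarithmic factors, which the statements make explicit.

## 2 MAIN RESULTS

We use two assumptions throughout.

**Assumption 1 (Mixing matrix).** We have $N\ge3$, and $A$ is symmetric and doubly stochastic with $\lambda:=\|A-J\|<1$. We call $A$ *lazy* if $A_{\ell\ell}\ge1/2$ for all $\ell$.

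**Assumption 2 (Separable data).** There is a unit vector $u$ such that every sample satisfies $\|x\|\le1$ and $\langle u,x\rangle\ge\gamma$.

Let $\mathfrak S(\gamma)$ be the class of datasets satisfying Assumption 2, with any dimension and any $m$. The *critical step-size* is
$$\eta^\star(A,\gamma):=\sup\big\{\eta_0\le1:\ \hat F(\bar w^t)\to0\text{ for all }0<\eta\le\eta_0\text{ and all datasets in }\mathfrak S(\gamma)\big\}.$$
Define
$$K:=\frac{1-\gamma}{2\gamma},\qquad\theta:=\frac K{K+1}=\frac{1-\gamma}{1+\gamma}.$$
These constants come from the following inequality, proved in Appendix A.

**Lemma 1 (Key lemma).** *If $x$ is a sample and $\nu$ is a convex combination of samples, then $\langle\nu,x\rangle\ge-K\|\nu\|^2$.*

Under gradient flow, $w$ moves along a convex combination $\nu$ of samples. After a change of time, $\log\hat F$ falls at rate $\|\nu\|^2$ while $\langle w,x\rangle$ changes at rate $\langle\nu,x\rangle$. By Lemma 1, the loss of each sample stays below $\hat F^{-K}$. Each local loss is then at most $\min\{N\hat F,\hat F^{-K}\}\le N^\theta$. The next section shows that this quantity determines the critical step-size.

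### 2.1 Well-connected networks

In this section $\gamma\in(0,1/2)$ is fixed, and constants may depend on it. Let
$$\mathsf m(A):=\sum_{s\ge0}\|A^s-J\|_\infty .$$
We have $\mathsf m(J)\le2$. In general $1\le\mathsf m(A)\le\sum_s\min\{2,\sqrt N\lambda^s\}=O(\log N/(1-\lambda))$.

**Theorem 2 (Descent below the threshold).** *Let $3\le T\le\infty$ and $H=\min\{N,T\}$. Suppose that*
$$\eta\le\frac{c\,H^{-\theta}}{\mathsf m(A)\log H}.$$
*Then on every dataset in $\mathfrak S(\gamma)$, the loss $\hat F(\bar w^t)$ is decreasing for $t\le T$ and satisfies $\hat F(\bar w^t)\le(1+\eta\gamma^2t/2)^{-1}$.*

Our main result is that the exponent $\theta$ cannot be improved, even with perfect mixing.

**Theorem 3 (Divergence above the threshold).** *Let $A=J$, let $H$ be sufficiently large, and let $N\ge H$. For every step-size*
$$H^{-\theta}\log^{10}H\le\eta\le1$$
*there is a dataset in $\mathfrak S(\gamma)$, in dimension two and with $m\le H$, on which $\hat F(\bar w^t)\ge t$ for all $t\ge H$.*

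The proof shows that the loss in fact grows like a tower of exponentials.

**Corollary 4 (Critical step-size and optimal rate).** *Let $A=J$, and let $H=\min\{N,T\}$ be sufficiently large. Then*
$$\frac{cN^{-\theta}}{\log N}\le\eta^\star(J,\gamma)\le N^{-\theta}\log^{10}N,$$
$$\frac{cH^\theta}{T\log^{10}H}\le\inf_{0<\eta\le1}\ \sup_{\mathfrak S(\gamma)}\ \hat F(\bar w^T)\le\frac{CH^\theta\log H}{T}.$$

The proofs for this section are in Appendix C.

**Remark 1 (The cost of decentralization).** For $T\le N$, the best rate is $\tilde\Theta(T^{-2\gamma/(1+\gamma)})$. The centralized exponent 1 is thus replaced by an exponent that vanishes with the margin. For $T\ge N$, DGD is slower than GD by a factor $\tilde\Theta(N^\theta)$. Since $\theta\to1$ as $\gamma\to0$, the factor $1/N$ in the step-size of Taheri and Thrampoulidis cannot be replaced by $N^{-\kappa}$ for any $\kappa<1$ that is independent of the margin.

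**Remark 2 (From instability to divergence).** In the example, most agents push the model against a rare sample. An agent that holds this sample pushes back, but averaging keeps undoing its correction. Its local curvature slowly rises past $1/\eta$.

This alone does not prove divergence. A trajectory can follow an unstable equilibrium for a long time, and (1) contains no noise to dislodge it. We therefore perturb the data so that the gradients deliver a tiny impulse at one prescribed iteration. The original and perturbed runs then cannot both remain bounded.

### 2.2 General networks

In this section constants are absolute unless stated otherwise. The relevant property of the network is the number of returns of a random walk:
$$G(T):=\min_\ell\sum_{s<T}(A^s)_{\ell\ell}.$$
When $G$ is small, little of an agent's correction comes back to it.

**Theorem 5 (Divergence on networks with few returns).** *There are constants $c,C$ with the following property. Let $A$ be lazy, $0<\eta\le1$ and $\rho\ge1$. Set*
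$$t_0=\lceil C\rho\gamma^{-2}\eta^{-1-1/\rho}\rceil,\qquad T_1=\lceil t_0\log^6t_0\rceil .$$
*If $\rho^2\gamma^2G(T_1)\le c$, then $\hat F(\bar w^t)\to\infty$ on some five-dimensional dataset in $\mathfrak S(\gamma)$.*

The *lazy ring* has $A_{\ell\ell}=1/2$ and $A_{\ell,\ell\pm1}=1/4$, with indices taken modulo $N$.

**Theorem 6 (Convergence without a spectral-gap condition).** *Every lazy $A$ satisfies $\eta^\star(A,\gamma)\ge c/N$. The lazy ring also satisfies $\eta^\star(A,\gamma)\ge c\gamma^2$, for every $N$.*

**Corollary 7 (Critical step-sizes).** *Let $A$ be lazy.*

1. *If $\gamma\le c\sqrt{1-\lambda}/\log N$, then $\frac cN\le\eta^\star\le\frac CN\log^9\frac N{1-\lambda}$.*
2. *Fix $\lambda_0<1$ and a sufficiently small $\gamma$. If $\lambda\le\lambda_0$ and $N$ is sufficiently large, then $N^{-1+\gamma}\le\eta^\star\le N^{-1+C'\gamma}$, where $C'$ depends only on $\lambda_0$.*
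3. *On the lazy ring with $\gamma\le1/2$,*
$$c\max\{\gamma^2,1/N\}\le\eta^\star\le C\log^{11}(1/\gamma)\max\{\gamma^2,1/N\}.$$

The proofs for this section are in Appendix D.

**Remark 3 (Adding edges can cause divergence).** Fix a small margin and a step-size $\eta\le c\gamma^2$. DGD converges on every dataset over a lazy ring of any size. With the same step-size, it diverges on some dataset over every sufficiently large lazy expander, including the lazy complete graph $(I+J)/2$.

**Remark 4 (Comparison with the earlier step-size).** Each of the factors $\gamma^2$ and $1/N$ in the condition of Taheri and Thrampoulidis is the correct threshold in some regime. For convergence on lazy networks, however, neither their product nor a spectral-gap factor is needed.

## 3 CONCLUSIONS

We identified the critical step-size of DGD with the exponential loss up to logarithmic factors on the complete graph, on the ring, and on all lazy networks at small margins. On expanders with a fixed margin, the exponent is determined only up to the constant multiplying $\gamma$.

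Our examples place the data adversarially, as the earlier training guarantee allows, and we make no claim about typical random placements. We also do not treat varying step-sizes, gradient tracking, or the variant that averages after the gradient step. The phenomenon relies on unbounded curvature, so it does not occur for the logistic loss.

## APPENDIX

Appendix A proves the key lemma. Appendix B builds the impulse used in both examples. Appendices C and D contain the proofs for Sections 2.1 and 2.2.

Because the samples lie in the unit ball,
$$\|\nabla\hat F_\ell\|\le\hat F_\ell,\qquad0\preceq\nabla^2\hat F_\ell\preceq\hat F_\ell I,\qquad\hat F_\ell(w+v)\le e^{\|v\|}\hat F_\ell(w).\tag{2}$$
If $A$ is lazy and $0\preceq\Gamma\preceq I/2$, then $\|A_{\ell\ell}I-\Gamma\|\le A_{\ell\ell}$. Hence, as in Le Bars et al. (2024),
$$\Big\|\sum_iA_{\ell i}v_i-\Gamma v_\ell\Big\|\le\sum_iA_{\ell i}\|v_i\|.\tag{3}$$

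## A Proof of Lemma 1

Let $p=\nu/\|\nu\|^2$. Since $\langle\nu,u\rangle\ge\gamma$, we have $\|p\|^2\le\langle p,u\rangle/\gamma$. Equivalently, $\|p-u/(2\gamma)\|\le1/(2\gamma)$. Thus
$$\langle p,x\rangle\ge\frac{\langle u,x\rangle}{2\gamma}-\frac{\|x\|}{2\gamma}\ge\frac12-\frac1{2\gamma}=-K.\qquad\square$$

## B Constructing an impulse

For a large integer $t_0$, set
$$L=\log t_0,\quad D=\lceil3t_0L^3\rceil,\quad T_1=\lceil t_0L^6\rceil,\quad\epsilon=e^{-4t_0L^5},\quad c_j=1+\frac j{t_0^2}\quad(1\le j\le D).$$
Here and below, $o(\cdot)$ refers to $t_0\to\infty$, uniformly in the iteration, the step-size and the network. Define
$$g(\tau)=\frac1D\sum_{j=1}^Dc_je^{-c_j\tau}.$$
Then $g(\tau)=(1+o(1))e^{-\tau}$ on $[0,2L]$. On $[0,\infty)$ we have $0<g\le2$ and $-2\le g'\le0$. These facts, and hence the next lemma, remain true if each $c_j$ is changed by at most $\epsilon^{2/3}$.

**Lemma 8 (A logarithmic clock).** *Fix $\zeta\in(0,1)$ and let $1/t_0\le\eta\le1$. Suppose that $\tau_0=0$ and $\tau_{t+1}=\tau_t+\zeta\eta g(\tau_t)+o(1/T_1)$. As long as this recursion holds and the indices are at most $T_1$,*
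$$1+\frac{\zeta\eta t}2\le e^{\tau_t}\le1+2\eta t,\qquad\tau_{t+1}-\tau_t\ge\frac\zeta{4(t+t_0)}.$$

*Proof.* Suppose the first bound holds at time $t$. Then $0\le\tau_t\le2L$ and $\eta e^{-\tau_t}\ge1/(t_0+2t)$. The error term is therefore negligible, and
$$\tau_{t+1}-\tau_t=(1+o(1))\zeta\eta e^{-\tau_t}\in(0,1).$$
This gives the second bound. Since $x\le e^x-1\le2x$ on $[0,1]$, it also gives $e^{\tau_{t+1}}-e^{\tau_t}\in[\zeta\eta/2,2\eta]$, which completes the induction. $\square$

**Lemma 9 (Impulse).** *Fix $C_0\ge1$ and let $t_0$ be sufficiently large. Suppose that $\tau_0=0$, $\tau_{T_1}\le C_0L$, and $\tau_{t+1}-\tau_t\ge1/(C_0(t+t_0))$ for $t<T_1$. Then there is a function $\chi(\tau)=\sum_{j=1}^Dq_je^{-c_j\tau}$ with $\sum_j|q_j|\le e^{t_0L^5}$ such that:*

- *$\chi(\tau_{t_0})=1$ and $\chi'(\tau_{t_0})=0$;*
- *$\chi(\tau_t)=\chi'(\tau_t)=0$ for all other $t\le2t_0$;*
- *$|\chi(\tau_t)|+|\chi'(\tau_t)|\le1/t_0$ for $2t_0<t\le T_1$.*

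*Proof.* Put $y(\tau)=t_0^2(1-e^{-\tau/t_0^2})$ and $y_t=y(\tau_t)$. On $[0,C_0L]$ we have $1/2\le y'\le1$. Therefore
$$0\le y_t\le C_0L,\qquad|y_s-y_{t_0}|\ge\frac1{6C_0t_0}\quad(s\ne t_0),\qquad y_{2t_0}-y_{t_0}\ge\frac1{6C_0}.$$
With $r=\lceil t_0L^3\rceil$, define
$$P(y)=\Big(\frac{y_{T_1}-y}{y_{T_1}-y_{t_0}}\Big)^r\prod_{\substack{0\le s\le2t_0\\ s\ne t_0}}\frac{y-y_s}{y_{t_0}-y_s},$$
$$\chi(\tau)=e^{c_1(\tau_{t_0}-\tau)}P(y(\tau))^2\big(1+\mu(y(\tau)-y_{t_0})\big).$$
Choose $\mu=c_1/y'(\tau_{t_0})-2P'(y_{t_0})$. The first two conclusions follow, and $|\mu|\le t_0^3$.

On $[0,C_0L]$, each factor in the product and its derivative have absolute value at most $t_0^2$. At $y_t$ with $t>2t_0$, the base of the $r$th power lies in $[0,1-1/(6C_0^2L)]$. Hence
$$|P(y_t)|+|P'(y_t)|\le\exp\big(O(t_0L)-\Omega(t_0L^2)\big),$$
which gives the third conclusion.

Finally, $e^{c_1\tau}\chi(\tau)$ is a constant of size $t_0^{O(1)}$ times $4t_0+2r+1\le D-1$ affine functions of $e^{-\tau/t_0^2}$. Each affine function has absolute coefficient sum at most $t_0^6$. So $\chi$ has the required form, with $\sum_j|q_j|\le e^{O(t_0L^4)}$. $\square$

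Whenever we apply Lemma 9, we set $\epsilon_j:=\epsilon Dq_j$. Then $|\epsilon_j|\le\epsilon^{2/3}$.

## C Proofs for Section 2.1

### C.1 Proof of Theorem 2

Write $F_t=\hat F(\bar w^t)$. Let $\varepsilon=c_1'/\log H$ and $K'=K+C\varepsilon$, where $C$ is large and then $c_1'$ is small, both depending only on $\gamma$. We prove by induction that, for $t\le T$:

- **(a)** $\max_\ell\|w_\ell^t-\bar w^t\|\le\varepsilon$;
- **(b)** $\langle\bar w^t,x\rangle\ge K'\log F_t$ for every sample $x$;
- **(c)** $1+\eta\gamma^2t/2\le1/F_t\le1+2\eta t$.

All three hold at $t=0$. Assume they hold up to time $t<T$.

Give each sample a probability $p_x$ proportional to $e^{-\langle\bar w^t,x\rangle}$, and let $\nu=\sum_xp_xx$. Then $\gamma\le\|\nu\|\le1$. By (a),
$$\bar w^{t+1}-\bar w^t=h\mu,\qquad h:=\eta F_t\le\varepsilon,\qquad\|\mu-\nu\|\le e^\varepsilon-1\le2\varepsilon .$$
Consequently
$$\log\frac{F_{t+1}}{F_t}=\log\sum_xp_xe^{-h\langle\mu,x\rangle}=-h\|\nu\|^2(1+O(\varepsilon)).$$
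Thus $1/F_{t+1}-1/F_t=\eta\|\nu\|^2(1+O(\varepsilon))$, which proves descent and (c). Lemma 1 gives
$$h\langle\mu,x\rangle\ge-h\|\nu\|^2\big(K+2\varepsilon/\gamma^2\big)\ge K'\log(F_{t+1}/F_t),$$
which proves (b).

For $s\le t$, (b) implies $\hat F_\ell(\bar w^s)\le\min\{NF_s,F_s^{-K'}\}$. If $H=N$, this is at most $N^{K'/(K'+1)}=O(H^\theta)$. If $H=T$, then (c) and $\eta\le H^{-\theta}$ bound it by $(3H^{1-\theta})^{K'}=O(H^\theta)$, since $(1-\theta)K=\theta$. By (a) and (2), all local gradients up to time $t$ have norm $O(H^\theta)$. Finally,
$$w^{t+1}_\ell-\bar w^{t+1}=-\eta\sum_{s\le t}\sum_i(A^{t-s}-J)_{\ell i}\nabla\hat F_i(w_i^s).$$
This vector has norm $O(\eta\,\mathsf m(A)H^\theta)$, which is at most $\varepsilon$ if the constant $c$ in the theorem is small. This proves (a). $\square$

### C.2 Proof of Theorem 3

Use Appendix B with $t_0=\lfloor H/\log^{10}H\rfloor$, and put $M=L^2$. For large $H$,
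$$\frac{T_1M}H=o(1),\qquad\eta\ge\frac1{t_0},\qquad\eta(\eta t_0)^K\ge2^{-K}\log^{10}H.\tag{4}$$

**The data.** Let
$$u=(1,0),\qquad a=\big(\gamma,\sqrt{1-\gamma^2}\big),\qquad b=\frac\gamma{1-\gamma}(u-a).$$
Then $\langle u,a\rangle=\langle u,b\rangle=\gamma$, $\|a\|=1$, $\|b\|^2=\gamma/K<1$, and $\langle a,b\rangle=-\gamma$. The vector $v=a+Kb$ satisfies $\langle v,b\rangle=0$ and $\langle v,a\rangle>0$.

Call $\lceil N/H\rceil$ of the agents *special*. They form a fraction $\pi\in[1/H,2/H]$ of all agents. Each special agent holds $D$ copies of $a$ and $D$ copies of $b$. Every other agent holds two copies of each $c_jb$. Steps 1 and 2 also apply if each $c_j$ is changed by at most $\epsilon^{2/3}$. All these datasets belong to $\mathfrak S(\gamma)$ and have $m=2D\le H$.

The special agents share an iterate $w^t$, and the others share an iterate $z^t$. With $\bar w^t=\pi w^t+(1-\pi)z^t$, the updates are
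$$w^{t+1}=\bar w^t+k_ta+l_tb,\qquad z^{t+1}=\bar w^t+r_tb,\tag{5}$$
where
$$k_t=\tfrac\eta2e^{-\langle w^t,a\rangle},\qquad l_t=\tfrac\eta2e^{-\langle w^t,b\rangle},\qquad r_t=\eta g(\tau_t),\qquad\tau_t=\langle z^t,b\rangle.$$
Every iterate is a nonnegative combination of $a$ and $b$, so $\langle w^t,v\rangle\ge0$. It follows that $\min\{k_t,l_t\}\le1$. Write $Q_t=\max\{k_t,l_t\}$.

**Step 1: The trajectory before a large update.** Suppose that $t\le T_1$ and $Q_s\le M$ for all $s<t$. By (5),
$$\tau_{s+1}=\tau_s+\eta\|b\|^2g(\tau_s)+\pi\langle w^s-z^s,b\rangle.$$
Inductively, $\tau_{s-1}\ge0$ gives $r_{s-1}\le2$, so $\|w^s-z^s\|=O(M)$. The last term is then $O(M/H)=o(1/T_1)$. Hence Lemma 8 applies up to time $t$ with $\zeta=\|b\|^2$.

We also have $\langle\bar w^t,b\rangle=\tau_t+o(1)$ and $\langle\bar w^t,v\rangle=\pi\langle a,v\rangle\sum_{s<t}k_s=o(1)$. Therefore
$$\langle\bar w^t,a\rangle=-K\tau_t+o(1),\qquad\|\bar w^t\|=O(L),\qquad r_t\le2.\tag{6}$$

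**Step 2: One large update causes divergence.** Let $R_t=\|\bar w^t\|+r_t+1$, and consider the condition
$$Q_t\ge\max\{M,16R_t/\gamma\}.\tag{7}$$
By (6), it holds at the first $t\le T_1$ with $Q_t>M$, if there is one.

Assume (7). Let $x\in\{a,b\}$ be the vector with coefficient $Q_t$ in (5), and let $x'$ be the other vector. Then
$$\|w^{t+1}-Q_tx\|\le R_t,\qquad\|\bar w^{t+1}-\pi Q_tx\|\le R_t,\qquad\|z^{t+1}\|\le R_t.$$
Since $\langle x,x'\rangle=-\gamma$ and $Q_t\ge L^2\gg\log(2/\eta)$,
$$Q_{t+1}\ge\tfrac\eta2e^{\gamma Q_t-R_t}\ge e^{\gamma Q_t/2},\qquad R_{t+1}\le Q_t+R_t+2e^{R_t}+1\le e^{\gamma Q_t/8}.$$
So (7) persists, and at all later times $Q_t\ge\max\{H^2,R_t^4\}$. At those times the loss on $x'$ gives
$$\hat F(\bar w^{t+1})\ge\frac\pi2e^{\pi\gamma Q_t-R_t}\ge\frac1{2H}\exp\big(\gamma Q_t^{1/2}-Q_t^{1/4}\big)\ge Q_t.$$
Because $T_1+2\le H$, this proves the conclusion of the theorem for any of our datasets on which $Q_t>M$ for some $t\le T_1$.

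**Step 3: A large update occurs on one of two datasets.** Suppose that $Q_t\le M$ for all $t\le T_1$ on the original dataset. By Step 1, Lemma 9 applies to its sequence $\tau_t$. Form a second dataset by replacing $c_j$ with $c_j+\epsilon_j$, and mark its quantities with tildes. Suppose, for a contradiction, that also $\tilde Q_t\le M$ for all $t\le T_1$.

For $t_0\le t<T_1$, equations (4)–(6) and Lemma 8 give
$$M\ge k_{t+1}=\tfrac\eta2e^{-\langle\bar w^t,a\rangle-k_t+\gamma l_t}\ge c\eta(\eta t_0)^Ke^{-k_t}\ge M^2e^{-k_t}.$$
The same holds on the second dataset. Hence
$$k_t,\tilde k_t\in[\log M,M],\qquad l_t,\tilde l_t\le1\qquad(t_0\le t<T_1).\tag{8}$$

Let $\xi_t=\eta(\tilde g-g)(\tau_t)$. Taylor expansion in the $c_j$ gives
$$\xi_t=\eta\epsilon\big(\chi(\tau_t)+\tau_t\chi'(\tau_t)\big)+O(\epsilon^{4/3}).$$
Thus $\xi_t=O(\epsilon^{4/3})$ for $t<t_0$, $\xi_{t_0}=(1+o(1))\eta\epsilon$, and $\xi_t=o(\eta\epsilon)$ for $t_0<t\le T_1$.

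Let $\Delta$ denote the second run minus the first, and define
$$E_t=\max\{\|\Delta w^t\|,\|\Delta z^t\|\},\qquad X_t=|\langle\Delta w^t,a\rangle|.$$
The mean value theorem gives $|\Delta k_t|,|\Delta l_t|\le M\|\Delta w^t\|$ and $|\Delta r_t-\xi_t|\le2E_t$. Hence $E_{t+1}\le3ME_t+|\xi_t|$, and so $E_{t_0}\le\epsilon^{5/4}$. Two more steps of (5) yield
$$\Delta z^{t_0+1}=\eta\epsilon b+o(\eta\epsilon),\qquad\|\Delta w^{t_0+1}\|\le3M\epsilon^{5/4},$$
$$\Delta w^{t_0+2}=\eta\epsilon b+o(\eta\epsilon),\qquad\|\Delta z^{t_0+2}\|\le3\eta\epsilon.$$
At $t=t_0+2$ we therefore have
$$X_t\ge\gamma E_t/4,\qquad X_t\ge\gamma\eta\epsilon/2.\tag{9}$$

Suppose (9) holds at a time $t_0+2\le t<T_1$. By (8), $|\Delta k_t|\ge X_t\log M$ and $|\Delta l_t|\le E_t$. Also $|\xi_t|\le E_t$. Thus
$$\|\Delta w^{t+1}-(\Delta k_t)a\|\le2E_t,\qquad\|\Delta z^{t+1}\|\le4E_t,\qquad E_t=o(|\Delta k_t|).$$
Both $X_{t+1}$ and $E_{t+1}$ are then $(1+o(1))|\Delta k_t|$. So (9) persists and $X_{t+1}\ge2X_t$.

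It follows that $X_{T_1-1}\ge2^{T_1-t_0-4}\gamma\eta\epsilon>\log M$. But $X_t=|\log(\tilde k_t/k_t)|\le\log M$ by (8), a contradiction. Step 2 therefore applies to one of the two datasets. $\square$

### C.3 Proof of Corollary 4

The bounds on $\eta^\star$ follow from Theorem 2 with $T=\infty$ and Theorem 3 with $H=N$. The upper bound on the rate follows from Theorem 2 with the largest permitted step-size.

For the lower bound, Theorem 3 handles $\eta\ge H^{-\theta}\log^{10}H$. For smaller $\eta$, let every sample equal $u$. Then $1/\hat F(\bar w^t)$ increases by at most $2\eta$ per step, so
$$\hat F(\bar w^T)\ge\frac1{1+2\eta T}\ge\frac{cH^\theta}{T\log^{10}H}.\qquad\square$$

## D Proofs for Section 2.2

### D.1 Proof of Theorem 5

Put $B_0=10^4$. We choose $C$ large and then $c$ small. Since $G\ge1$, the hypothesis makes $\rho\gamma$ small and $t_0$ large. Also $\eta\ge1/t_0$. We use the notation of Appendix B, and let agent 1 attain the minimum in $G(T_1)$. Splitting a random walk at its first visit to agent 1 shows that
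$$\sum_{s<T_1}(A^s)_{\ell1}\le G(T_1)\quad\text{for every }\ell.\tag{10}$$

**The data.** Let $e_1,\dots,e_5$ be the standard basis, and set
$$\beta=4\gamma,\qquad b_1=\beta e_1,\qquad b_2=\beta e_2,\qquad a=\rho(b_2-b_1),\qquad\alpha=\|a\|\ge\beta.$$
Choose a multiple $\omega\le1$ of $1/(2D)$ such that $B:=\eta\omega^{-\rho}\in[B_0,eB_0]$. This is possible because the admissible interval has length at least $(\eta/B_0)^{1/\rho}/(2\rho)\ge1/(2D)$. As $\alpha^2=32\rho^2\gamma^2$, a small $c$ ensures
$$\alpha^2BG(T_1)\le1/8.\tag{11}$$

Each agent has $m=8D$ samples, in the following proportions.

- Every agent holds $b_1$ with weight $1/4$ and $b_2$ with weight $\omega/4$.
- Every agent $\ell\ne1$ holds each $\frac12c_je_4$ with weight $1/(4D)$.
- Agent 1 holds each $\frac12(c_je_4+\epsilon_je_3)$ with weight $1/(4D)$, and each of $a\pm\frac12e_3$ with weight $1/8$.
- All remaining samples equal $e_5$.

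The $\epsilon_j$ come from Lemma 9, applied to the sequence $\tau_0=0$, $\tau_{t+1}=\tau_t+\frac\eta{16}g(\tau_t)$. Lemma 8 verifies its hypotheses.

The vector $(1/\beta,2/\beta,0,2,1)$ has norm at most $1/\gamma$ and inner product at least 1 with every sample. All samples lie in the unit ball, so the dataset belongs to $\mathfrak S(\gamma)$.

Write $w_\ell^t=(v_\ell^t,\,2\sigma_\ell^t,\,2\tau_\ell^t,\,*)$ with $v_\ell^t\in\mathbb R^2$, and regard $a,b_1,b_2$ as planar vectors. The last coordinate evolves separately. Let $\varphi(v)=\frac14(e^{-\langle v,b_1\rangle}+\omega e^{-\langle v,b_2\rangle})$. The updates are
$$v_\ell^{t+1}=\sum_iA_{\ell i}v_i^t-\eta\nabla\varphi(v_\ell^t)+\mathbb 1_{\ell=1}k_ta,\tag{12}$$
$$\sigma_\ell^{t+1}=\sum_iA_{\ell i}\sigma_i^t+\mathbb 1_{\ell=1}\Big(\xi_t-\frac{k_t}4\tanh\sigma_1^t\Big),\tag{13}$$
where
$$k_t=\frac\eta4e^{-\langle v_1^t,a\rangle}\cosh\sigma_1^t,\qquad\xi_t=\frac\eta{16D}\sum_j\epsilon_je^{-c_j\tau_1^t-\epsilon_j\sigma_1^t}.$$
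Put $S_t=\max_\ell|\sigma_\ell^t|$. Every $\tau_\ell^t$ is nonnegative, so $|\xi_t|\le e^{S_t/8}$ at all times.

**Step 1: A reference trajectory.** Let $v^t$ be GD on $\varphi$ from zero with step-size $\eta$. The two sequences
$$z_t=\langle v^t,b_1\rangle,\qquad z'_t=\langle v^t,b_2\rangle+\log(1/\omega)$$
both follow the map $z\mapsto z+he^{-z}$, where $h=\eta\beta^2/4$. This map is increasing on $[0,\infty)$. Moreover $e^{z_t}\ge1+ht$, so $z_{t+1}-z_t\le1/t$.

With $n_0=\lceil1/(h\omega)\rceil$, we have $z_0\le z_0'\le z_{n_0}$. Monotonicity gives
$$z_t\le z'_t\le z_{t+n_0}\le z_t+n_0/t.$$
Our choice of $C$ ensures $t_0\ge\rho n_0$. Hence $\eta e^{-\langle v^t,a\rangle}=Be^{-\rho(z_t'-z_t)}$ is at most $B$ for all $t$, and at least $B/e$ for $t\ge t_0$.

Let $\delta_\ell^t=v_\ell^t-v^t$ and $Y_t=\alpha\max_\ell\|\delta_\ell^t\|$. Then
$$k_t\le\frac B4e^{Y_t}\cosh\sigma_1^t\quad(t\ge0),\qquad k_t\ge\frac B{4e}e^{-Y_t}\cosh\sigma_1^t\quad(t\ge t_0).\tag{14}$$

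**Step 2: The impulse grows to unit size.** We first claim that if $t\le T_1$ and $S_s\le1$ for all $s<t$, then $Y_t\le1/8$. Assume inductively that $Y_s\le1/8$ for $s<t$. Then $k_s\le B$, and the Hessian of $\eta\varphi$ is at most $I/2$ between $v^s$ and $v_\ell^s$. By (3) and (12),
$$\|\delta_\ell^{s+1}\|\le\sum_iA_{\ell i}\|\delta_i^s\|+\mathbb 1_{\ell=1}\alpha B.$$
Now (10) and (11) prove the claim.

While $S_t\le1$, the coordinates $\tau_\ell^t$ follow the recursion
$$\tau_\ell\mapsto\sum_iA_{\ell i}\tau_i+\tfrac\eta{16}g(\tau_\ell),$$
up to an error $O(\epsilon^{2/3})$ at agent 1. By (3), this map is nonexpansive in the maximum norm on nonnegative vectors. Thus $|\tau_1^t-\tau_t|=O(T_1\epsilon^{2/3})$ for $t\le T_1$, and
$$\xi_t=\frac{\eta\epsilon}{16}\chi(\tau_t)+O(T_1\epsilon^{4/3}).$$

Equation (13) gives $S_{t+1}\le(1+B)S_t+|\xi_t|$. By induction, $S_t\le\epsilon^{5/4}$ for $t\le t_0$. The impulse then gives $S_{t_0+1}=|\sigma_1^{t_0+1}|\ge\eta\epsilon/20$.

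Suppose that $t_0<t\le T_1$, that $S_s\le1$ for all $s\le t$, and that $S_t=|\sigma_1^t|\ge\eta\epsilon/20$. Then $|\xi_t|\le S_t$ and $\tanh S_t\ge3S_t/4$. Also $k_t\ge700$ by (14). So (13) gives $|\sigma_1^{t+1}|\ge2S_t$, while all other coordinates have absolute value at most $S_t$.

This doubling forces $S_t>1$ at some time $t\le T_1$. At the first such time,
$$t>t_0,\qquad S_t=|\sigma_1^t|\ge1,\qquad Y_t\le S_t/8.\tag{15}$$

**Step 3: Divergence.** Assume (15). By (14), $k_t\ge400e^{7S_t/8}$. Hence
$$Z_t:=S_t+e^{S_t/8}\le k_t/200.$$
The two gradients $\nabla\varphi(v^t_\ell)$ and $\nabla\varphi(v^t)$ each have norm at most $e^{Y_t}/2$. Also $\alpha^2\le1/100$ by (11). Equations (12) and (13) therefore give
$$S_{t+1}=|\sigma_1^{t+1}|\ge\frac{3k_t}{16}-Z_t\ge\frac{k_t}6,\qquad Y_{t+1}\le\alpha^2k_t+Z_t\le\frac{k_t}{48}.$$
Thus (15) holds at all later times, $S_t\to\infty$, and $Z_t/k_t\to0$.

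Averaging (12) and (13) over the agents gives
$$|\bar\sigma^{t+1}|\ge\frac{3k_t}{16N}-Z_t,\qquad\alpha\|\bar\delta^{t+1}\|\le\frac{\alpha^2k_t}N+Z_t.$$
Step 1 shows that $\langle v^{t+1},a\rangle\le0$. For large $t$, one of the two samples $a\pm e_3/2$ therefore has inner product at most $-k_t/(8N)$ with $\bar w^{t+1}$. Consequently
$$\hat F(\bar w^{t+1})\ge\frac1{8N}e^{k_t/(8N)}\to\infty.\qquad\square$$

### D.2 Proof of Theorem 6

Assume that $\eta\le c/N$, or that $A$ is the lazy ring and $\eta\le c\gamma^2$. Write $f_\ell=\eta\hat F_\ell$ and $d_\ell^s=w_\ell^{s+1}-w_\ell^s$. We prove by induction that $f_\ell(w_\ell^t)\le1/8$ for all $\ell$. This holds at $t=0$. Fix $t\ge1$ and assume it at all times $s<t$.

**Step 1: Curvature along the steps.** We have $\|d_\ell^0\|\le\eta$. If $s<t$ and $\|d_\ell^s\|\le\eta$, then (2) bounds the Hessian of $f_\ell$ by $I/4$ on the segment $[w_\ell^s,w_\ell^{s+1}]$. Subtracting consecutive updates gives
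$$d_\ell^{s+1}=\sum_iA_{\ell i}d_i^s-\Gamma_\ell d_\ell^s,\qquad0\preceq\Gamma_\ell\preceq I/4.$$
By (3), the bound $\max_\ell\|d_\ell^s\|\le\eta$ propagates. So the Hessian bound holds on every step with $s<t$.

**Step 2: A weighted energy.** Let $R=2\sqrt t$. Take positive weights $\phi_\ell$ whose ratio across each edge is at most $\exp(1/R)$. For an edge $e=\{\ell,i\}$ with a fixed orientation and any family $(y_\ell)$, write
$$A_e=A_{\ell i},\qquad\partial_ey=y_\ell-y_i,\qquad y_e=(y_\ell+y_i)/2.$$
Laziness and $R\ge2$ give
$$|\partial_e\phi|\le\phi_e/R,\qquad\sum_{e\ni\ell}A_e\phi_e\le\tfrac34\phi_\ell.\tag{16}$$
Put $\psi_\ell=\sum_iA_{\ell i}(w_\ell-w_i)$, so that $d_\ell=-\psi_\ell-\nabla f_\ell(w_\ell)$. Summation by parts gives
$$\sum_\ell\phi_\ell\langle\psi_\ell,y_\ell\rangle=\sum_eA_e\big\langle\partial_ew,\ \phi_e\partial_ey+(\partial_e\phi)y_e\big\rangle.\tag{17}$$
Define
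$$\mathcal F_s=\sum_\ell\phi_\ell f_\ell(w_\ell^s),\qquad\mathcal D_s=\sum_eA_e\phi_e\|\partial_ew^s\|^2,\qquad\mathcal E_s=\mathcal F_s+\tfrac12\mathcal D_s.$$
Using Step 1 and (17) with $y=d^s$, we obtain
$$\mathcal E_{s+1}-\mathcal E_s\le-\frac78\sum_\ell\phi_\ell\|d_\ell^s\|^2+\sum_eA_e\phi_e\Big(\frac12\|\partial_ed^s\|^2+\frac1R\|\partial_ew^s\|\,\|d_e^s\|\Big).$$
By Young's inequality, the bracket is at most
$$\tfrac12\|\partial_ed^s\|^2+2\|d^s_e\|^2+\frac{\|\partial_ew^s\|^2}{8R^2}=\|d_\ell^s\|^2+\|d_i^s\|^2+\frac{\|\partial_ew^s\|^2}{8R^2}.$$
Now (16) gives $\mathcal E_{s+1}\le(1+\frac1{4R^2})\mathcal E_s$. Hence $\mathcal E_t\le2\mathcal E_s$ for all $s<t$.

**Step 3: Bounding the energy.** Let $z$ be a nonnegative multiple of $u$. Put $V_s=\sum_\ell\phi_\ell\|w_\ell^s-z\|^2$ and $\Phi=\sum_\ell\phi_\ell$. Convexity, (16), and (17) with $y=w^s-z$ give
$$2\sum_\ell\phi_\ell\langle w_\ell^s-z,d_\ell^s\rangle\le2\eta\Phi\exp(-\gamma\|z\|)-2\mathcal F_s-2\mathcal D_s+\frac16\mathcal D_s+\frac9{4R^2}V_s.$$
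Here we bounded the cross term using $2pq/R\le p^2/6+6q^2/R^2$. Next,
$$\|d_\ell\|^2\le\tfrac43\|\psi_\ell\|^2+4f_\ell(w_\ell)^2,\qquad\|\psi_\ell\|^2\le\tfrac12\sum_iA_{\ell i}\|w_\ell-w_i\|^2.$$
It follows that $\sum_\ell\phi_\ell\|d_\ell^s\|^2\le\frac43\mathcal D_s+\mathcal F_s$. Combining the two estimates,
$$V_{s+1}\le(1+1/t)V_s-\mathcal E_s+2\eta\Phi\exp(-\gamma\|z\|).$$
Divide by $(1+1/t)^{s+1}$, sum over $s<t$, and apply Step 2. With $x=\eta\gamma^2t$ and $\|z\|=\gamma^{-1}\log(1+x)$, this yields
$$\mathcal E_t\le6\eta\Phi\Big(\frac{\log^2(1+x)}x+\frac2{1+x}\Big)\le\frac{C\eta\Phi}{\sqrt{1+\eta\gamma^2t}}.\tag{18}$$

**Step 4: Closing the induction.** If $\eta\le c/N$, take $\phi\equiv1$. Then $f_\ell(w_\ell^t)\le\mathcal E_t\le C\eta N\le1/8$.

On the ring, fix $\ell$ and take $\phi_i=\exp(-\operatorname{dist}(i,\ell)/R)$. Then $\Phi\le C\sqrt t$, so $f_\ell(w_\ell^t)\le\mathcal E_t\le C\sqrt\eta/\gamma\le1/8$.

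In both cases the induction is complete, and (18) holds for all $t$ with $\phi\equiv1$. Thus the local losses and the disagreements along edges tend to zero. Since the network is connected, (2) implies $\hat F(\bar w^t)\to0$. $\square$

### D.3 Proof of Corollary 7

The lower bounds follow from Theorem 6 and, in part 2, from Theorem 2 and $1-\theta>\gamma$. For the upper bounds we apply Theorem 5. If the step-size required below exceeds 1, the bound is trivial because $\eta^\star\le1$. Since $(A^s)_{\ell\ell}\le\lambda^s+1/N$, we always have
$$G(T)\le\frac1{1-\lambda}+\frac TN.$$

*Part 1.* The class $\mathfrak S(\gamma)$ grows as $\gamma$ decreases, so we may assume $\gamma=c\sqrt{1-\lambda}/\log N$. Take $\rho=\log N$ and $\Lambda=\log(N/(1-\lambda))$. For $1/N\le\eta\le1$, we have $\eta^{-1/\rho}\le e$ and $T_1\le C\Lambda^7/(\gamma^2\eta)$. Therefore
$$\rho^2\gamma^2G(T_1)\le c^2+\frac{C\Lambda^9}{\eta N}.$$
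This is small enough once $\eta$ is a large constant multiple of $\Lambda^9/N$.

*Part 2.* Take $\rho=c\sqrt{1-\lambda_0}/\gamma\ge1$ and $\eta=N^{-1+1/\rho}$. Then $t_0=O(N^{1-1/\rho^2})$, with a constant depending on $\gamma$ and $\rho$. So $T_1\le N$ for large $N$, and $\rho^2\gamma^2G(T_1)\le2c^2$.

*Part 3.* On the lazy ring,
$$(A^s)_{\ell\ell}=\frac1N\sum_{j=0}^{N-1}\cos^{2s}(\pi j/N)\le\frac1N+\frac C{\sqrt{s+1}},$$
so $G(T)\le C(\sqrt T+T/N)$. Take $\rho=2\log(1/\gamma)$. For $\gamma^2\le\eta\le1$, we have $\eta^{-1/\rho}\le e$ and $T_1\le C\rho^7/(\gamma^2\eta)$. Hence
$$\rho^2\gamma^2G(T_1)\le C\Big(\frac{\rho^{11/2}\gamma}{\sqrt\eta}+\frac{\rho^9}{\eta N}\Big).$$
This is small enough once $\eta$ is a large constant multiple of $\rho^{11}\max\{\gamma^2,1/N\}$. $\square$
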